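# Remote Arms in Unimodal Bandits: Tail Exponents, the Price of Higher Moments, and the Exact Order for IMED-UB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unimodal bandits on a finite graph, with distinct means and rewards from a steep one-dimensional exponential family. An arm is *remote* if it is neither optimal nor adjacent to the optimal arm. Saber, Ménard and Maillard (2021) state that IMED-UB pulls each remote arm $O(\sqrt{\log T})$ times in expectation. We determine how far this guarantee can be strengthened.

First, we find the best tail exponent that an asymptotically optimal algorithm can have at each arm. For Gaussian rewards on a tree it is one, however far the arm is from the optimum. Second, we find the optimal regret constant under prescribed moment requirements on the numbers of pulls. Third, we find the exact order of the expected number of remote pulls of IMED-UB. On trees it is $\sqrt{\log T}$ for inverse Gaussian rewards, so the stated rate is attained. It is $\log T$ for Exponential rewards, so the stated bound and the asymptotic optimality of IMED-UB both fail for that family.

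## 1 Introduction

In a stochastic bandit, a learner faces arms $\mathcal A=\{1,\dots,K\}$ with unknown reward distributions $\nu=(\nu_a)$ and means $(\mu_a)$, and pulls one arm per round. Let $a^\star$ be the best arm, $\mu^\star$ its mean, $\Delta_a=\mu^\star-\mu_a$, and $N_a(T)$ the number of pulls of $a$ in $T$ rounds. The regret is
$$R(\nu,T)=\sum_a\Delta_a\,\mathbb E_\nu[N_a(T)].$$
Without structure, a consistent algorithm pulls every sub-optimal arm at least logarithmically often (Lai and Robbins, 1985). Structure can exempt some arms from this exploration (Graves and Lai, 1997). We ask how reliably the exempted arms can be avoided.

**Unimodal structure.** The arms are the vertices of a known connected graph $G$, and $\mathcal V_a$ denotes the set of neighbours of $a$. A configuration is unimodal if every arm is joined to $a^\star$ by a path of increasing means (Yu and Mannor, 2011). Combes and Proutiere (2014) identified the optimal coefficient of $\log T$ in the regret:
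$$c(\nu)=\sum_{a\in\mathcal V_{a^\star}}w_a,\qquad w_a=\frac{\Delta_a}{\mathrm{KL}(\mu_a|\mu^\star)}.$$
The remote arms, those outside $\{a^\star\}\cup\mathcal V_{a^\star}$, do not appear in it.

IMED-UB is a unimodal version of the IMED algorithm of Honda and Takemura (2015). Saber, Ménard and Maillard (2020) proved that its expected number of remote pulls is bounded for Gaussian and Bernoulli rewards. Their 2021 paper, which we call [SMM], states the bound $O(\sqrt{\log T})$ and asymptotic optimality for general one-dimensional exponential families. It lists Exponential distributions among its examples.

**Tails and under-estimation.** The closest work on tails is that of Fan and Glynn (2021). They show that optimal algorithms for unstructured bandits have polynomial regret tails, with exponents given by ratios of divergences. They also show that scaling up exploration lightens these tails. Panda and Agrawal (2026) study such tails for more general reward classes. Our Theorem 2 adapts the change of measure of Fan and Glynn to the unimodal structure.

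Qin, Jun and Zhang (2025) observed that the integral which bounds the cost of under-estimation in Maillard sampling can diverge for Exponential rewards, and they modified that algorithm to avoid it. The integral in our Theorem 8 is a truncated and tilted Shtarkov integral; see Grünwald and Harremoës (2009) for the classical one.

**Contributions.** Under the assumptions of the next paragraph, we prove three results.

1. Every asymptotically optimal algorithm spends more than half of the horizon on a given sub-optimal arm $b$ with probability at least $T^{-\gamma_b-o(1)}$. The exponent $\gamma_b$ involves only $b$ and its better *neighbours*, and it is attained (Theorems 2 and 6).
2. We determine the regret cost of controlling higher moments (Theorems 3 and 7). In particular, the $L^p$ version of the guarantee of [SMM] multiplies by exactly $p$ the cost of each neighbour of $a^\star$ that is adjacent to a remote arm (Corollary 4 and Theorem 6).
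3. For IMED-UB we determine the order of $\mathbb E_\nu[N_b(T)]$ for every family, graph and remote arm, and we list all the orders that occur (Theorem 8 and Corollary 9).

**Notations.** Rewards have densities $e^{\theta x-\psi(\theta)}$ with respect to a non-degenerate measure $\lambda$. The parameter $\theta$ ranges over the interior $\Theta$ of the domain of $\psi$. We assume steepness: $\psi'$ maps $\Theta$ onto $M=(x_-,x_+)$, the interior of the convex hull of the support of $\lambda$.

For $y\in M$, let $\theta(y)$ and $\sigma^2(y)$ be the parameter and the variance of the distribution with mean $y$. Set
$$\mathrm{KL}(x|y)=\sup_{\theta\in\Theta}\{(\theta-\theta(y))x-\psi(\theta)+\psi(\theta(y))\},\qquad \mathrm{KL}_+(x|y)=\mathrm{KL}(x|y)\mathbf 1\{x\le y\}.$$
If $y$ is an endpoint of $M$, we set $\mathrm{KL}(x|y)=0$ for $x=y$ and $\infty$ otherwise.

Let $\mathcal D$ be the set of unimodal configurations with pairwise distinct means in $M$. Theorem 5 of [SMM] also requires distinct means. An algorithm is *asymptotically optimal* if $\limsup_T R(\nu,T)/\log T\le c(\nu)$ for all $\nu\in\mathcal D$.

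The better neighbours of $b$ form the set $\mathcal V_b^+=\{u\in\mathcal V_b:\mu_u>\mu_b\}$. A *gateway* of $b$ is an arm of $\mathcal V_b$ that has a neighbour outside $\{b\}\cup\mathcal V_b$.

Constants $C$, and those implicit in $\asymp$, may depend on the family, the graph, $\nu$ and any fixed parameters. They never depend on times or numbers of pulls.

## 2 Lower bounds

The algorithms of this section may be randomized and may know the horizon.

### 2.1 Statements

Let $\Gamma(b,m)\ge1$ be given for all arms $b\ne m$. It is the order of the moment of $N_b(T)$ that we wish to control when $m$ is optimal.

**Definition 1 ($\Gamma$-consistent algorithm).** An algorithm is $\Gamma$-consistent if $\mathbb E_\nu[N_b(T)^{\Gamma(b,a^\star)}]=o(T^\alpha)$ for all $\nu\in\mathcal D$, $b\neq a^\star$ and $\alpha>0$. It is *consistent* if this holds with $\Gamma\equiv1$.

For $y<z$ in $M$, and for $b\ne a^\star$, define
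$$\rho(y,z)=\inf_{x\in M,\,x<y}\frac{\mathrm{KL}(x|z)}{\mathrm{KL}(x|y)},\qquad \gamma_b=\sum_{u\in\mathcal V_b^+}\rho(\mu_b,\mu_u).$$
The infimum is at least $1$ and equals the limit as $x\downarrow x_-$ (Lemma 14). Hence $\rho=1$ for Gaussian, Gamma and inverse Gaussian rewards. It equals $\log(1-z)/\log(1-y)$ for Bernoulli rewards and $z/y$ for Poisson rewards.

**Theorem 2 (Lower bound on the tails).** For every asymptotically optimal algorithm, every $\nu\in\mathcal D$ and every $b\ne a^\star$,
$$\mathbb P_\nu\big(N_b(T)>T/2\big)\ge T^{-\gamma_b-o(1)}.$$
In particular, $\mathbb E_\nu[N_b(T)^p]\ge T^{p-\gamma_b-o(1)}$ for every $p>0$.

On a tree, each sub-optimal arm has exactly one better neighbour. With Gaussian rewards, every such arm therefore has $\mathrm{Var}_\nu N_b(T)\ge T^{1-o(1)}$.

For $S\subset\mathcal A\setminus\{b\}$, a *$(b,S)$-cut* is a subset of $\mathcal A\setminus\{b\}$ that meets every path from $b$ to $S$. It may contain arms of $S$. Let $\mathrm{cut}_\nu(S)$ be the least total weight $\sum w_a$ of an $(a^\star,S)$-cut.

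**Theorem 3 (Lower bound on the regret).** For every $\Gamma$-consistent algorithm and every $\nu\in\mathcal D$,
$$\liminf_{T\to\infty}\frac{R(\nu,T)}{\log T}\ge c_\Gamma(\nu):=\int_0^\infty\mathrm{cut}_\nu\big(\{m\ne a^\star:\Gamma(a^\star,m)>x\}\big)\,dx .$$

**Corollary 4 (The guarantee of [SMM] in $L^p$).** Let $p\ge1$. Suppose that a consistent algorithm satisfies $\mathbb E_\nu[N_b(T)^p]^{1/p}=o(\log T)$ for all $\nu\in\mathcal D$ and all remote $b$. Then, for all $\nu\in\mathcal D$,
$$\liminf_{T\to\infty}\frac{R(\nu,T)}{\log T}\ge c_p(\nu):=c(\nu)+(p-1)\sum_{a\text{ gateway of }a^\star}w_a .$$

If $G$ is triangle-free and has minimum degree at least two, then $c_p(\nu)=p\,c(\nu)$.

### 2.2 Proofs

We use the following inequality (Garivier, Ménard and Stoltz, 2019). For any configurations $\nu,\nu'$ and any event $E$ determined by the first $T$ rounds,
$$\sum_a\mathbb E_\nu[N_a(T)]\,\mathrm{KL}(\mu_a|\mu'_a)\ge\mathbb P_\nu(E)\log\frac1{\mathbb P_{\nu'}(E)}-\log2. \tag{1}$$
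For $a\ne a^\star$, write $\ell_a^T=\mathbb E_\nu[N_a(T)]\,\mathrm{KL}(\mu_a|\mu^\star)/\log T$.

**Lemma 5 (Path constraints).** Under a $\Gamma$-consistent algorithm, every simple path $(a^\star,a_1,\dots,a_k)$ satisfies $\liminf_T\sum_{i=1}^k\ell^T_{a_i}\ge\Gamma(a^\star,a_k)$.

*Proof.* For small $\varepsilon>0$, define $\nu'$ by raising the mean of each $a_i$ to $\mu^\star+i\varepsilon$. From any arm, follow its old increasing path until it meets the given path, and then follow the given path to $a_k$. The new means increase along this route, so $\nu'\in\mathcal D$ with best arm $a_k$.

Let $E=\{N_{a^\star}(T)>T/2\}$. By Markov's inequality, $\mathbb P_\nu(E)\to1$ and $\mathbb P_{\nu'}(E)\le T^{-\Gamma(a^\star,a_k)+o(1)}$. Apply (1), then let $\varepsilon\downarrow0$. ∎

An asymptotically optimal algorithm is consistent. Lemma 5 with $k=1$ then gives $\liminf_T\ell^T_a\ge1$ on $\mathcal V_{a^\star}$, which already accounts for all of $c(\nu)$. Therefore, on every configuration of $\mathcal D$,
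$$\ell_a^T\to1\ \text{ for }a\in\mathcal V_{a^\star},\qquad \ell_a^T\to0\ \text{ for remote }a. \tag{2}$$

*Proof of Theorem 2.* Choose distinct means $\mu'_a\in M$ as follows.

- Keep the means of $b$ and of its worse neighbours.
- Give each $u\in\mathcal V_b^+$ a mean $x_u<\mu_b$.
- Give the remaining arms means below all of these, decreasing with the distance to $b$.

Then $\nu'\in\mathcal D$ has best arm $b$, so the event $E=\{N_b(T)>T/2\}$ satisfies $\mathbb P_{\nu'}(E)\to1$. Apply (1) with $\nu$ and $\nu'$ exchanged, and use (2) for $\nu'$. This gives
$$\limsup_T\frac{-\log\mathbb P_\nu(E)}{\log T}\le\sum_{u\in\mathcal V_b^+}\frac{\mathrm{KL}(x_u|\mu_u)}{\mathrm{KL}(x_u|\mu_b)} .$$
Take the infimum over the $x_u$. ∎

*Proof of Theorem 3.* We may assume that the lower limit is finite. Pass to a subsequence that attains it and along which each $\ell_a^T$ converges to some $\ell_a$. The lower limit is then $\sum_{a\ne a^\star} w_a\ell_a$.

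Put $\ell_{a^\star}=0$. Let $d(m)$ be the least sum of the $\ell_a$ along a path from $a^\star$ to $m$, including $m$. Lemma 5 gives $d(m)\ge\Gamma(a^\star,m)$ for $m\neq a^\star$.

We now use the level-set argument familiar from max-flow min-cut duality. For $x\ge0$, let
$$B_x=\{a\ne a^\star: d(a)-\ell_a\le x<d(a)\}.$$
Consider a path from $a^\star$ to an arm $m$ with $\Gamma(a^\star,m)>x$, and its first arm $a$ with $d(a)>x$. The preceding arm $a'$ satisfies $d(a)-\ell_a\le d(a')\le x$, so $a\in B_x$. Thus $B_x$ is a cut for the set at level $x$, and
$$c_\Gamma(\nu)\le\int_0^\infty\sum_{a\in B_x}w_a\,dx\le\sum_{a\neq a^\star}w_a\ell_a .\qquad∎$$

*Proof of Corollary 4.* The algorithm is $\Gamma$-consistent with $\Gamma=1$ on adjacent pairs and $\Gamma=p$ on the other pairs. Let $a$ be a gateway of $a^\star$ and $m$ a remote neighbour of $a$. Since $\ell_m^T\to0$, Lemma 5 for the path $(a^\star,a,m)$ gives $\liminf_T\ell_a^T\ge p$. The other neighbours of $a^\star$ satisfy $\liminf_T\ell^T_a\ge1$. ∎

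## 3 Optimal algorithms

**Notations.** Let $\hat\mu_a(t)$ be the empirical mean of arm $a$, and let $\hat\mu^\star(t)=\max_a\hat\mu_a(t)$. The *leader* $\hat a_t^\star$ is a least-pulled arm among those attaining this maximum. Remaining ties are broken arbitrarily. Put $h_+(n)=\log n+\sqrt{\log n}$.

### 3.1 The algorithms

Fix $p\ge1$ and $h\in\{\log,h_+\}$. Let $\ell(b,a)=p$ if $a$ is a gateway of $b$, and $\ell(b,a)=1$ otherwise.

> **Algorithm 1.** Pull each arm once. At time $t\ge K$, pull an arm of $\{\hat a_t^\star\}\cup\mathcal V_{\hat a_t^\star}$ that minimizes
> $$I_a(t)=\frac{N_a(t)\,\mathrm{KL}(\hat\mu_a(t)|\hat\mu^\star(t))}{\ell(\hat a^\star_t,a)}+h(N_a(t)).$$

The choice $p=1$, $h=\log$ is **IMED-UB**. We write **IMED-UB$_p$** for the choice $(p,h_+)$.

Attaining $c_\Gamma$ may require logarithmic exploration of remote arms. Given $b$, let $g_1<\dots<g_k$ be the values of $\Gamma(b,\cdot)$. Set $g_0=0$ and $S_i=\{m\neq b:\Gamma(b,m)\ge g_i\}$. Any choice of $(b,S_i)$-cuts $B_i$ defines an *allocation*
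$$\ell_a=\sum_i(g_i-g_{i-1})\mathbf 1\{a\in B_i\}.$$
There are finitely many allocations, and each of them satisfies
$$\sum_{a\in P\setminus\{b\}}\ell_a\ge\Gamma(b,m)\quad\text{for every path $P$ from $b$ to $m$}. \tag{3}$$
If $b=a^\star$ and the cuts have minimum weight, then $\sum_aw_a\ell_a=c_\Gamma(\nu)$. Our second algorithm tracks a plug-in allocation, as OSSB does (Combes, Magureanu and Proutiere, 2017).

> **Algorithm 2.** Pull each arm once. At time $t\geq K$, set $b=\hat a^\star_t$.
> 1. If $\min_aN_a(t)<\sqrt{\log t}$, pull a least-pulled arm.
> 2. Otherwise, compute an allocation $(\ell_a(t))$ from minimum cuts for the weights
> $$\hat w_a(t)=\frac{\hat\mu^\star(t)-\hat\mu_a(t)}{\mathrm{KL}(\hat\mu_a(t)|\hat\mu^\star(t))}+2^{-a}(\log t)^{-1/12}\qquad(0/0:=1).$$
> If some $a\ne b$ has $N_a(t)<(\log t)^2$ and $N_a(t)\,\mathrm{KL}(\hat\mu_a(t)|\hat\mu^\star(t))<\ell_a(t)h_+(t)$, pull such an arm.
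> 3. Otherwise, pull $b$.

### 3.2 The lower bounds are attained

**Theorem 6 (Upper bounds for Algorithm 1).** Let $\nu\in\mathcal D$.

(a) Let $b\neq a^\star$ and $r<\gamma_b$. Under IMED-UB and under IMED-UB$_1$,
$$\mathbb P_\nu(N_b(T)>s)\le Cs^{-r}\quad\text{for all }T\ge K.$$
This holds for all $s\ge1$ if $b$ is remote, and for all $s\ge C\log T$ otherwise.

(b) Under IMED-UB$_p$, every remote arm $b$ has $\sup_T\mathbb E_\nu[N_b(T)^p]<\infty$, and $\limsup_TR(\nu,T)/\log T\le c_p(\nu)$.

Thus IMED-UB$_1$ is asymptotically optimal and attains all the exponents of Theorem 2 at once. IMED-UB$_p$ attains the bound of Corollary 4.

**Theorem 7 (Upper bound for Algorithm 2).** Algorithm 2 is $\Gamma$-consistent, and $R(\nu,T)/\log T\to c_\Gamma(\nu)$ for all $\nu\in\mathcal D$.

### 3.3 The expected number of remote pulls under IMED-UB

By Theorem 6(a), a remote arm with two or more better neighbours has a bounded expected number of pulls. The next theorem covers all other remote arms.

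**Theorem 8 (Exact order).** Let $\nu\in\mathcal D$, and let $b$ be a remote arm with exactly one better neighbour $u$. Put $\delta=\theta(\mu_u)-\theta(\mu_b)$. Put $\omega(x)=\mathbb E_x(x-X)^+$, where $X$ follows the distribution with mean $x$. Under IMED-UB, for $T\ge K$,
$$\mathbb E_\nu[N_b(T)]\asymp S(T)\asymp\Lambda(T),$$
where
$$S(T)=\mathbb E_{X\sim\nu_u}\min\{T,e^{\mathrm{KL}_+(X|\mu_b)}\},\qquad \Lambda(T)=1+\int_{J_T}e^{-\delta(\mu_b-x)}\frac{\omega(x)}{\sigma^2(x)}\,dx,$$
and $J_T=\{x\in M:x\le\mu_b,\ \mathrm{KL}(x|\mu_b)\le\log T\}$.

**Corollary 9 (All possible orders).** For such an arm, $\mathbb E_\nu[N_b(T)]$ has the following order.

| Family | Order |
|---|---|
| Gaussian with known variance, Bernoulli, Poisson | $1$ |
| Inverse Gaussian with known shape | $\sqrt{\log T}$ |
| Gamma with known shape, including Exponential | $\log T$ |

In general the order is $1+g(\log T)$, where $g$ is non-decreasing and $1$-Lipschitz with $g(0)=0$. Every such $g$ occurs for some family supported in $[0,1]$.

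**Remark 10.** Take Exponential rewards with increasing means on a path of three arms. The worst arm is remote and is pulled $\Theta(\log T)$ times in expectation. By (2), IMED-UB is not asymptotically optimal. So Theorem 5 and Corollary 6 of [SMM] fail for this family.

The gap is in their Theorem 15. It restates a boundary crossing bound of order $1/(n\sqrt{\log n})$ from Maillard (2018), but omits the conditions that Maillard places on the family. An Exponential sample $X$ with mean $\mu>y$ satisfies $\mathrm{KL}(X|y)\ge\log n$ whenever $X\le y/(en)$. This event alone has probability asymptotic to $y/(e\mu n)$.

## 4 Finite time analysis

A sub-optimal leader keeps being pulled only while its better neighbours are under-estimated. We first bound the probability of such under-estimation, and then relate it to the numbers of pulls. The comparisons of indexes in Lemma 12 follow the empirical bounds of [SMM].

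### 4.1 Notations

Each arm $a$ has its own i.i.d. reward sequence $X_{a,1},X_{a,2},\dots$, with running means $\bar X_{a,n}$. These sequences are independent.

Fix $\varepsilon>0$ smaller than a third of the smallest difference between two means, and such that all $\mu_a\pm\varepsilon$ lie in $M$. Let $\mathcal G_s$ be the event that $|\bar X_{a,n}-\mu_a|\le\varepsilon$ for all $a$ and all $n\ge s$. Chernoff's bound gives
$$\mathbb P(\mathcal G_s^c)\le Ce^{-s/C},\qquad \mathbb P(|\bar X_{a,n}-\mu_a|>n^{-1/3})\le Ce^{-n^{1/3}/C}. \tag{4}$$

### 4.2 Non-reliable current means

For $y\in M$ and $\ell\ge1$, define
$$U_u^\ell(y)=\sup\big\{n\,\mathrm{KL}(\bar X_{u,n}|y)/\ell+h(n):\ n\ge1,\ \bar X_{u,n}\le y\big\},$$
with $\sup\emptyset=-\infty$. This variable depends only on the rewards of arm $u$. Whenever $\hat\mu^\star(t)\le y$, it bounds the index of $u$ computed with weight $\ell$.

**Lemma 11.** Let $y<\mu_u$, and let either $r=1$ or $0<r<\rho(y,\mu_u)$. Then $\mathbb P(U_u^\ell(y)\ge v)\le Ce^{-r\ell v}$ for all $v\ge0$.

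*Proof.* There is $\kappa'>0$ such that
$$\mathrm{KL}(x|\mu_u)\ge r\,\mathrm{KL}(x|y)+\kappa'\qquad\text{for all }x\le y.$$
For $r=1$, this follows from identity (9) of Appendix B. For $r<\rho=\rho(y,\mu_u)$, take a convex combination of the two inequalities $\mathrm{KL}(x|\mu_u)\ge\rho\,\mathrm{KL}(x|y)$ and $\mathrm{KL}(x|\mu_u)\ge\mathrm{KL}(y|\mu_u)$. The first extends to a finite endpoint $x_-$ by taking limits.

By Chernoff's bound (10), the $n$-th term of the supremum reaches $v$ with probability at most $\exp(-r\ell v+r\ell h(n)-n\kappa')$. Sum over $n$. ∎

### 4.3 Non-reliable current best arm

Let $\mathcal L_{b,s}$ be the event that, at some time, $b$ is the leader, has $s$ pulls, and is pulled again.

**Lemma 12.** Under Algorithm 1, for $b\ne a^\star$ and integers $s\ge1$,
$$\mathbb P(N_b(T)>s)\le\mathbb P(\mathcal L_{b,s})+Ce^{-s/C}+\mathbf 1\Big\{b\in\mathcal V_{a^\star},\ s\le\frac{\ell(a^\star,b)\,h(T)}{\mathrm{KL}(\mu_b+\varepsilon|\mu^\star-\varepsilon)}\Big\}. \tag{5}$$
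Moreover, for every $y\in M$,
$$\mathcal L_{b,s}\cap\{\bar X_{b,s}\le y\}\subset\bigcap_{u\in\mathcal V_b^+}\{U_u^{\ell(b,u)}(y)\ge h(s)\}. \tag{6}$$

*Proof.* A leader with $s$ pulls has index $h(s)$. It is pulled only if every neighbour has an index at least as large. This proves (6).

Suppose that $N_b(T)>s$, that $\mathcal G_s$ holds, and that $\mathcal L_{b,s}$ fails. Then $b$ is pulled at a time $t<T$ at which $N_b(t)=s$ and the leader is some $b'\in\mathcal V_b$. We have
$$h(s)\le I_b(t)\le I_{b'}(t)=h(N_{b'}(t)),$$
so $N_{b'}(t)\ge s$. Both empirical means are therefore within $\varepsilon$ of the true means. This forces $\mu_b<\mu_{b'}$ and
$$I_b(t)\ge s\,\mathrm{KL}(\mu_b+\varepsilon|\mu_{b'}-\varepsilon)/\ell(b',b).$$

If $b'=a^\star$, then $I_b(t)\le h(T)$ shows that the indicator in (5) equals one.

Otherwise $b'$ has a better neighbour $u$, and $s/C\le I_b(t)\le I_u(t)\le U_u^{\ell(b',u)}(\mu_{b'}+\varepsilon)$. By Lemma 11 and a union bound over $(b',u)$, this has probability at most $Ce^{-s/C}$. Together with (4), this proves (5). ∎

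### 4.4 Proof of Theorem 6

Take $y=\mu_b+\varepsilon$ in (6). Independence of the arms gives
$$\mathbb P(\mathcal L_{b,s})\le Ce^{-s/C}+\prod_{u\in\mathcal V_b^+}\mathbb P\big(U_u^{\ell(b,u)}(\mu_b+\varepsilon)\ge h(s)\big). \tag{7}$$

(a) By Lemma 14, for small $\varepsilon$ there are numbers $0<r_u<\rho(\mu_b+\varepsilon,\mu_u)$ with $\sum_ur_u\ge r$. Since $h\ge\log$, Lemma 11 bounds the product in (7) by $Cs^{-r}$. The claim follows from (5).

(b) Let $b$ be remote. Its increasing path to $a^\star$ leaves $\{b\}\cup\mathcal V_b$. The last arm before the first exit is a better neighbour of $b$ and also a gateway of $b$. By (5), (7) and Lemma 11 with $r=1$,
$$\mathbb P(N_b(T)>s)\le Cs^{-p}e^{-\sqrt{\log s}}.$$
Since $\sum_ss^{-1}e^{-\sqrt{\log s}}<\infty$, the $p$-th moment is bounded.

Now let $b\in\mathcal V_{a^\star}$. Then (7) gives $\mathbb P(\mathcal L_{b,s})\le Ce^{-h_+(s)}$, which is summable. Summing (5) over $s$ yields
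$$\mathbb E[N_b(T)]\le C+\frac{\ell(a^\star,b)\,h_+(T)}{\mathrm{KL}(\mu_b+\varepsilon|\mu^\star-\varepsilon)}.$$
Divide by $\log T$, let $T\to\infty$, and then let $\varepsilon\downarrow0$. ∎

### 4.5 Proof of Theorem 7

*Pulls made in step 3.* Fix $b\ne a^\star$ and an increasing path $P$ from $b$ to $a^\star$. Put $q=\Gamma(b,a^\star)$ and $y=\mu_b+\varepsilon$.

Suppose that $b$ is pulled in step 3 at a time $t$ with $N_b(t)=s\ge2$, and that $\mathcal G_{\lceil(\log s)^2\rceil}$ holds. Then $\hat\mu^\star(t)\le y$. Every $a\in P\setminus\{b\}$ has $\hat\mu_a(t)\le y<\mu_a-\varepsilon$, so $N_a(t)<(\log s)^2\le(\log t)^2$. Since no arm was eligible in step 2,
$$U_a^1(y)\ge N_a(t)\,\mathrm{KL}(\hat\mu_a(t)|\hat\mu^\star(t))\ge\ell_a(t)h_+(s)\qquad\text{for all }a\in P\setminus\{b\}.$$

Take a union bound over the finitely many allocations. By independence, Lemma 11, (3) and (4), a step 3 pull of $b$ at count $s$ has probability at most
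$$Ce^{-(\log s)^2/C}+Ce^{-qh_+(s)}\le Cs^{-q}e^{-\sqrt{\log s}}.$$

Let $H_b$ be the total number of step 3 pulls of $b$. We have $H_b^q\le\sum_{j\le H_b}qj^{q-1}$, and the $j$-th such pull occurs at a count $s\ge j$. Hence
$$\mathbb E[H_b^q]\le C\sum_ss^{-1}e^{-\sqrt{\log s}}<\infty.$$
Steps 1 and 2 pull an arm only at counts below $(\log T)^2$. So $N_b(T)\le H_b+(\log T)^2+1$, and the algorithm is $\Gamma$-consistent.

*Pulls made in steps 1 and 2.* For large $t$ we have $\min_aN_a(t)\ge\sqrt{\log(t/2)}$. Otherwise every round between $t/2$ and $t$ would use step 1, whereas at most $K\sqrt{\log t}$ rounds can do so.

Let $t_0=\exp((\log T)^{1/3})$. Before time $t_0$, steps 1 and 2 pull each arm at most $(\log T)^{2/3}$ times.

Let $\mathcal F_T$ be the event that $|\bar X_{a,n}-\mu_a|\le n^{-1/3}$ for all $a$ and all $n\ge\sqrt{\log(t_0/2)}$. By (4), $\mathbb P(\mathcal F_T^c)=o((\log T)^{-2})$. So the pulls made in steps 1 and 2 on $\mathcal F_T^c$ contribute $o(1)$ to the regret.

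On $\mathcal F_T$, for large $T$ and all $t\ge t_0$, the leader is $a^\star$ and
$$\hat w_a(t)=w_a+2^{-a}(\log t)^{-1/12}+O((\log t)^{-1/6}).$$
Distinct sets of arms have distinct sums $\sum2^{-a}$. At each level, the algorithm therefore always selects the same cut: the cut of minimum $w$-weight for which this sum is smallest. Thus $(\ell_a(t))$ equals a fixed allocation $(\ell_a^\circ)$ with $\sum_aw_a\ell_a^\circ=c_\Gamma(\nu)$.

On $\mathcal F_T$, steps 1 and 2 consequently pull $a\neq a^\star$ only at counts below
$$\frac{\ell_a^\circ\log T}{\mathrm{KL}(\mu_a|\mu^\star)}+o(\log T).$$
Since $\mathbb E[H_a]<\infty$, we obtain $\limsup_TR(\nu,T)/\log T\le c_\Gamma(\nu)$. Theorem 3 gives the matching lower bound. ∎

### 4.6 Proof of Theorem 8

Here $p=1$ and $h=\log$. Put $\kappa=\mathrm{KL}(\mu_b|\mu_u)$ and $Y_n=\exp(n\,\mathrm{KL}_+(\bar X_{u,n}|\mu_b))$. The next lemma, proved in Appendix A, shows that the first sample of $u$ determines the order.

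**Lemma 13.** For all $n\ge1$ and $T>1$,
$$\mathbb E\big[\min(Y_n,T)\mathbf 1\{\bar X_{u,n}\le\mu_b\}\big]\le ne^{-n\kappa}\Lambda(T),\qquad \Lambda(T)\le(e^\kappa+2)S(T).$$

It thus suffices to prove $S(T)/C\le\mathbb E[N_b(T)]\le C\Lambda(T)$.

*Upper bound.* Let $\eta_s=s^{-1/3}$, with $s$ large. By (4), outside events whose probabilities are summable in $s$, both $\bar X_{b,s}\le\mu_b+\eta_s$ and $\mathcal G_{\lceil(\log s)^2\rceil}$ hold. If $\mathcal L_{b,s}$ also holds, then (6) provides $n\le(\log s)^2$ with
$$n\,\mathrm{KL}_+(\bar X_{u,n}|\mu_b+\eta_s)\ge\log(s/n).$$
Lemma 15 then gives, for large $s$,
$$n\,\mathrm{KL}_+(\bar X_{u,n}|\mu_b)\ge(1-C\eta_s)\log(s/n)-C\eta_sn\ge\log\frac s{2n}>0.$$
Hence $Z:=\sup_nnY_n\mathbf 1\{\bar X_{u,n}\le\mu_b\}$ is at least $s/2$. Summing (5) over $s\le T$ and using Lemma 13,
$$\mathbb E[N_b(T)]\le C+2\,\mathbb E\min(Z,T)\le C+2\Lambda(T)\sum_nn^2e^{-n\kappa}\le C\Lambda(T).$$

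*Lower bound.* Choose $y_0\in M$ below $\mu_b$ and above the means of all worse neighbours of $b$. Let $\mathcal F$ be the event on which:

1. $\bar X_{b,s}>y_0$ for all $s$, and $\bar X_{b,s}\ge\mu_b-\eta_s$ for all $s>s_0$;
2. $\bar X_{a,n}<y_0$ for all $n$ and all worse neighbours $a$ of $b$;
3. $X_{a,1}<y_0$ for all $a\notin\{b\}\cup\mathcal V_b$.

A random walk with positive drift stays positive forever with positive probability. Together with (4) and independence, this gives $\mathbb P(\mathcal F)>0$ when the constant $s_0$ is large. The event $\mathcal F$ is independent of the rewards of $u$.

We claim that there is a constant $A$ such that, on $\mathcal F\cap\{Y_1\ge A\}$,
$$X_{u,1}<y_0,\qquad \mathrm{KL}(X_{u,1}|\bar X_{b,s})>\log s\quad\text{for all }s\le Y_1/2. \tag{8}$$
For $s_0<s\le Y_1/2$, Lemma 15 gives
$$\mathrm{KL}_+(X_{u,1}|\mu_b-\eta_s)\ge(1-C\eta_s)(1+\log 2s)-1>\log s,$$
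provided $s_0$ is large. Lemma 15 also gives $1+\mathrm{KL}_+(X_{u,1}|y_0)\ge(1+\log A)/C$. For large $A$, this implies $\mathrm{KL}_+(X_{u,1}|y_0)>\log s_0$. That inequality covers $s\le s_0$ and shows $X_{u,1}<y_0$, which proves (8).

On this event, induction over time shows that, as long as $N_b(t)\le Y_1/2$, arm $b$ is the unique leader and $u$ is not pulled again. During this period an arm $a$ is pulled only if $N_a(t)\le N_b(t)$, so $t\le K(N_b(t)+1)\le2KN_b(t)$.

It follows that $N_b(T)\ge\min(Y_1,T)/(2K)$ on the event. By independence,
$$\mathbb E[N_b(T)]\ge\frac{\mathbb P(\mathcal F)}{2K}\,(S(T)-A).$$
Since also $N_b(T)\ge1$, we conclude that $\mathbb E[N_b(T)]\ge S(T)/C$. ∎

## 5 Numerical examples

Both examples use the path $1-2-3$. The numbers are computed from the theorems, not from simulations.

**Using the structure can make the tail much heavier.** Take Bernoulli means $(0.09,0.1,0.9)$. Then $\gamma_1=\log(0.9)/\log(0.91)\approx1.117$. Every asymptotically optimal algorithm for the path has $\mathbb E[N_1(T)^2]\ge T^{0.88}$ for large $T$.

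Unstructured IMED is IMED-UB on the complete graph, where both exponents are at least $\log(0.1)/\log(0.9)\approx21.85$. By Theorem 6(a), its numbers of sub-optimal pulls have second moments $O((\log T)^2)$.

**Pulling a remote arm can be the cheapest protection.** Take unit-variance Gaussian means $(1,0.99,0)$, so that $w_2=200$ and $w_3=2$. The table gives the optimal coefficient of $\log T$ at this configuration, among consistent algorithms meeting each requirement throughout $\mathcal D$.

| Requirement on the pulls of remote arms | Optimal coefficient |
|---|---|
| Bounded mean | $200$ |
| Sub-polynomial second moment | $202$ |
| Bounded second moment | $400$ |

## Conclusion

For steep families and distinct means, an asymptotically optimal algorithm can keep every moment of order below $\gamma_b$ bounded at a remote arm $b$. Every moment of order above $\gamma_b$ must grow polynomially, and we have determined the regret cost of preventing this. For IMED-UB itself, the rate $\sqrt{\log T}$ is exact for inverse Gaussian rewards on trees and fails for Exponential rewards. Replacing $\log n$ by $\log n+\sqrt{\log n}$ in the index gives asymptotic optimality and bounded expected remote pulls in every steep family.

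## A Remaining proofs

### A.1 Proof of Lemma 13

Write $y=\mu_b$, $\bar X=\bar X_{u,n}$ and $x_T=\inf J_T$. Let $L_x$ be the likelihood ratio of the $n$ samples, for mean $x$ against mean $y$. Then $L_y=1$ and $\partial_xL_x=n(\bar X-x)L_x/\sigma^2(x)$. Hence
$$L^\star:=\sup_{x\in J_T}L_x=1+n\int_{J_T}(x-\bar X)^+L_x\,\frac{dx}{\sigma^2(x)}.$$

If $\bar X\ge x_T$, then $L^\star=Y_n$. Otherwise $x_T\in M$, $\mathrm{KL}(x_T|y)=\log T$, and $L^\star=L_{x_T}\ge T^n$. In both cases $\min(Y_n,T)\le L^\star$.

The likelihood ratio for mean $\mu_u$ against mean $y$ is $e^{-n\kappa-n\delta(y-\bar X)}$. Therefore, for $x\in J_T$,
$$\mathbb E_{\mu_u}[(x-\bar X)^+L_x]=e^{-n\kappa}\,\mathbb E_x\big[(x-\bar X)^+e^{-n\delta(y-\bar X)}\big]\le e^{-n\kappa}e^{-\delta(y-x)}\omega(x).$$
The last step uses $\mathbb E_x(x-\bar X)^+\le\omega(x)$, which holds by convexity. Integrating gives $\mathbb E[L^\star-1]\le ne^{-n\kappa}(\Lambda(T)-1)$. Adding $\mathbb P(\bar X\le y)\le e^{-n\kappa}$ proves the first inequality.

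Now take $n=1$. Since $ze^{-\delta z}\ge z-\delta z^2$ for $z\ge0$, the same identity gives
$$\mathbb E_{\mu_u}[(x-X)^+L_x]\ge e^{-\kappa}e^{-\delta(y-x)}\big(\omega(x)-\delta\sigma^2(x)\big).$$
As $\int_{J_T}\delta e^{-\delta(y-x)}dx\le1$, we obtain $\mathbb E[L^\star]-1\ge e^{-\kappa}(\Lambda(T)-2)$.

On $\{X\ge x_T\}$ we have $L^\star=Y_1\le T$. The event $\{X<x_T\}$ can occur only if $x_T\in M$, and then
$$\mathbb E_{\mu_u}[L^\star\mathbf 1\{X<x_T\}]=\mathbb E_{x_T}[e^{-\kappa-\delta(y-X)}\mathbf 1\{X<x_T\}]\le1.$$
Thus $S(T)\ge\mathbb E[L^\star]-1\ge e^{-\kappa}(\Lambda(T)-2)$. Since $S(T)\ge1$, the second inequality follows. ∎

### A.2 Proof of Corollary 9

*Bounded cases.* For Bernoulli and Poisson rewards, $\gamma_b>1$, so Theorem 6(a) applies. For Gaussian rewards, $\omega/\sigma^2$ is constant, so $\Lambda$ is bounded.

In the next two cases $x_-=0$, so the factor $e^{-\delta(\mu_b-x)}$ lies between positive constants on $J_T$.

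*Gamma with shape $k$.* By scaling, $\omega(x)/\sigma^2(x)$ is a constant multiple of $1/x$. From $\mathrm{KL}(x|y)=k(\log(y/x)+x/y-1)$ we get $\log(1/x_T)\sim(\log T)/k$. Hence $\Lambda(T)\asymp\log T$.

*Inverse Gaussian with shape $\beta$.* Here $\sigma^2(x)=x^3/\beta$ and $\mathrm{KL}(x|y)=\beta(x-y)^2/(2xy^2)$, so $x_T\asymp1/\log T$. The kurtosis is $3+15x/\beta$, which is bounded for $x\le\mu_b$. For $\xi=X-x$, Hölder's inequality gives
$$\sigma(x)\ge\mathbb E_x|\xi|\ge\sigma(x)^3(\mathbb E_x\xi^4)^{-1/2}.$$
So $\omega(x)=\frac12\mathbb E_x|\xi|\asymp\sigma(x)$, and
$$\Lambda(T)\asymp1+\int_{x_T}^{\mu_b}x^{-3/2}dx\asymp\sqrt{\log T}.$$

*No other orders occur.* We have $S(T)=1+\int_1^T\mathbb P(Y_1>z)\,dz$, and $\mathbb P(Y_1>z)\le1/z$ by (9) and (10). Hence $g(v)=S(e^v)-1$ is non-decreasing and $1$-Lipschitz, with $g(0)=0$.

*All these orders occur.* For bounded $g$, use the Bernoulli family. For unbounded $g$, let $v_j=\min\{v:g(v)=j\}$ for $j\geq 1$. Then $v_1\ge1$ and $v_{j+1}\ge v_j+1$. Define
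$$z_1=1,\qquad z_j=z_{j-1}/v_j\ \ (j\ge2),\qquad\lambda=\sum_{j\ge1}e^{-v_j}\delta_{z_j}.$$
This family is steep, with $\Theta=\mathbb R$ and $M=(0,1)$.

For every $\theta$ we have $\theta z_j-\psi(\theta)\le v_j$. At $\theta=-1/z_j$, split $e^{\psi(\theta)}$ into the atoms before $j$, the atom $j$, and the atoms after $j$. Each part is at most $e^{-v_j}$, so $\theta z_j-\psi(\theta)\ge v_j-1-\log3$.

It follows that $\mathrm{KL}_+(z_j|\mu_b)=v_j+O(1)$ uniformly in $j$. Also $\nu_u(\{z_j\})\asymp e^{-v_j}$. Therefore
$$S(T)\asymp\sum_j\min(1,Te^{-v_j})\asymp1+\#\{j:v_j\le\log T\}\asymp1+g(\log T).\qquad∎$$

## B Generic tools

For $y,z\in M$, the definition of the divergence gives
$$\mathrm{KL}(x|z)=\mathrm{KL}(x|y)+\mathrm{KL}(y|z)+(\theta(z)-\theta(y))(y-x). \tag{9}$$
Chernoff's bound for the lower tail reads
$$\mathbb P\big(n\,\mathrm{KL}_+(\bar X_{a,n}|\mu_a)\ge v\big)\le e^{-v}\qquad\text{for all real }v, \tag{10}$$
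and the same bound holds for the upper tail.

**Lemma 14.** For $y<z$ in $M$, we have $\rho(y,z)=\lim_{x\downarrow x_-}\mathrm{KL}(x|z)/\mathrm{KL}(x|y)\ge1$. Moreover, $\rho(y',z)\to\rho(y,z)$ as $y'\downarrow y$.

*Proof.* By (9), for $x<y$ the ratio equals
$$1+\frac{\mathrm{KL}(y|z)}{\mathrm{KL}(x|y)}+(\theta(z)-\theta(y))\frac{y-x}{\mathrm{KL}(x|y)}.$$
By convexity of $\mathrm{KL}(\cdot|y)$, both fractions decrease as $x$ decreases. This proves the first claim.

The first claim implies $\rho(y,z)=\rho(y,y')\rho(y',z)$ for $y<y'<z$. For any fixed $x<y$ in $M$, we have $1\le\rho(y,y')\le\mathrm{KL}(x|y')/\mathrm{KL}(x|y)$, and the right side tends to $1$ as $y'\downarrow y$. ∎

**Lemma 15.** For every compact interval $J\subset M$ there is $C$ such that, for all $x$ and all $y,y'\in J$,
$$1+\mathrm{KL}_+(x|y')\ge e^{-C|y-y'|}\big(1+\mathrm{KL}_+(x|y)\big).$$

*Proof.* By (9), the two sides are finite or infinite together, so assume they are finite. The function $y\mapsto\mathrm{KL}_+(x|y)$ has derivative $(y-x)^+/\sigma^2(y)$.

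Fix a small $\tau>0$ and take $\theta=\theta(y)-\tau$ in the definition of the divergence. This gives $\mathrm{KL}(x|y)\ge\tau(y-x)-C$, uniformly in $x$ and $y\in J$. Hence the derivative of $\log(1+\mathrm{KL}_+(x|y))$ in $y$ is bounded on $J$, uniformly in $x$. ∎
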